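# Characterizing When Offline Reinforcement Learning Is Feasible: The Necessity of Action Impact Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning is feasible under any behavior policy when the unknown part of the dynamics is exogenous, a property known as Action Impact Regularity (AIR). We ask which other structural assumptions have this effect. We allow any known finite model of how outcomes respond to actions and to an unobserved input process, and classify all such models. If the model has an exact AIR representation, the number of trajectories needed does not depend on the horizon. If it has none, exponentially many are needed, even under uniformly random logging. For a particular logger or horizon, feasibility is governed by how much less the logged actions reveal than other actions would. We give a dynamic programming estimator that attains the on-policy rate when this deficit is small. It succeeds in problems where the data has no overlap with the target policy and no faithful counterfactual trajectory can be generated. Finally, in any class of environments closed under mixtures, an algorithm that makes few model calls can exist only if replayed data covers the target policy.

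## 1. Introduction

Offline reinforcement learning (RL) uses logged trajectories to evaluate and choose policies. Guarantees usually require the data to cover the policies of interest, and the learner often has no control over this.

Liu, Wright and White (2023) proposed restricting the environment instead. Their Action Impact Regularity (AIR) property splits the state into an exogenous part, which actions barely affect, and an endogenous part with known dynamics. A logged exogenous trajectory can then be replayed under any policy. The resulting evaluation guarantee depends neither on the behavior policy nor on the complexity of the exogenous process. They presented AIR as a first step toward identifying the classes of MDPs for which offline RL is feasible.

AIR is only one kind of prior knowledge. We might instead know how an order moves a price, how stock levels censor demand, or how actions change the noise in a sensor. Such knowledge can determine the one-step effect of an untried action exactly. Does any of it make offline RL feasible over long horizons?

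In this paper, we answer this question for every known finite response to an unknown input process. We first assign to each action an *information deficit*, which measures how much more some other action could have revealed about the input. We then prove three results.

1. **AIR is necessary** (Theorems 2 and 3). For a fixed response model, offline RL from an exploratory behavior policy needs either a number of trajectories independent of the horizon $H$, or $e^{\Omega(H)}$ trajectories. The first case occurs exactly when the model has an AIR representation with zero error. We also determine when a well-chosen behavior policy can succeed without AIR.

2. **A small deficit suffices** (Theorem 1). If the deficit is $\iota$, a policy can be evaluated from $N$ trajectories with error $O(\sqrt{H\iota+1/N})$. There are models of size polynomial in $H$ with $H\iota\le 1/H$ in which every AIR representation has error at least $1/8$ *per step*.

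3. **Replay is necessary for large endogenous state spaces** (Theorems 4 and 5). Our estimator sweeps over the endogenous states. Replay avoids the sweep. We show that no other method avoids it for horizons more than a logarithmic factor longer.

The results rest on a correspondence with wiretap channels. The environment is the sender, the target policy is the intended receiver, and the offline learner is the eavesdropper. Offline RL fails when the environment can send the target policy one bit that the logs do not reveal. Section 4.3 lists what we borrow from that literature.

## 2. Problem Formulation

A **response model** consists of finite sets of inputs $\Xi$, actions $\mathcal A$ and outcomes $\mathcal O$, together with known probabilities $W_a(o\mid\xi)$. In each episode, a sequence $(\xi_0,\dots,\xi_{H-1})$ is drawn from an unknown and arbitrary law $\mu$ on $\Xi^H$. At step $h$, the agent takes an action $A_h$ and observes a fresh outcome $O_h\sim W_{A_h}(\cdot\mid\xi_h)$. It does not observe $\xi_h$. This is an MDP whose state is the observed history.

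A **task** consists of a known endogenous model $Y_{h+1}=F_h(Y_h,A_h,O_h)$ on a finite set $\mathcal Y$, an initial state $y_0$, and a known return $r(Y_H)\in[0,1]$. A target policy chooses $A_h=\pi_h(Y_h)$, and its value is $J(\pi)=\mathbb E^\pi[r(Y_H)]$.

Taking $Y_h$ to be the history gives all returns and all deterministic policies. Random policies and endogenous models are handled by drawing their random seeds in advance, independently for each logged trajectory. An average of per-step rewards is handled by letting the seed choose a step and randomly round its reward to a bit.

The data consists of $N$ independent trajectories $(A_h,O_h)_{h<H}$ from a behavior policy $\pi_{\log}$, which is fixed before the task is specified. In our upper bounds, this policy is unknown and may even see the whole input sequence. It is **nonreactive** if its actions are drawn before the outcomes. Constant policies, uniformly random policies and policies that depend only on the inputs are nonreactive. In our lower bounds, the behavior policy is known and sees only the logged history.

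A response model can express any finite list of possible one-step laws, with one input for each possibility. It can also express any finite class of episodic MDPs run over repeated periods. For this, treat a period as one step, the MDPs as inputs, deterministic policies as actions, and trajectories as outcomes.

We make two modeling choices. First, the inputs may be dependent over time, as exogenous states are under AIR. Second, they do not react to the agent. Our lower bounds remain valid for larger classes in which they do.

## 3. Known Conditions for Offline RL

The classical sufficient condition is a bounded concentration coefficient, combined with conditions on the value functions (Munos, 2003; Chen & Jiang, 2019). Coverage and realizability alone do not suffice (Foster et al., 2022). For unrestricted MDPs, passively logged trajectories can be exponentially inefficient whichever policy collects them (Xiao et al., 2022). Jajoo (2026) gives an exponential lower bound for history-dependent logging.

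Exogenous structure gives a second route. Liu et al. (2023) and Sinclair et al. (2023) evaluate policies by replay. Later work obtains regret and sample complexity bounds for exogenous MDPs (Wan et al., 2024; Liang et al., 2026; Maran et al., 2026; Pla et al., 2026). Wan et al. also treat unobserved inputs.

Each of these results concerns a particular assumption or a particular family of hard instances. We know of no earlier result that decides feasibility for every response model.

## 4. Information Deficit and Replay Defect

In this section, we define the quantities that appear in our bounds and compare them with AIR.

### 4.1 Formal Definitions

We write $O_a$ for the outcome of action $a$, $I$ for mutual information and $\mathrm{Ent}$ for entropy, both in nats.

**Definition 1 (Exact AIR).** A response model is *exactly AIR* if there is a statistic $X=\chi(a,O_a)$ such that the law of $X$ given $\xi$ does not depend on $a$, and the law of $O_a$ given $(a,X,\xi)$ does not depend on $\xi$.

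The history of $X$ is then an exogenous state, and everything else has known dynamics. This is the assumption of Liu et al. with $\varepsilon_{air}=\varepsilon_p=0$, in their version where the endogenous transition may depend on the next exogenous variable.

**Definition 2 (Information deficit).** The deficit of action $b$ is
$$\iota_b=\max_{a\in\mathcal A}\ \max_{(V,\xi)}\ \big[I(V;O_a)-I(V;O_b)\big].$$
The inner maximum is over joint laws on $\{-1,1\}\times\Xi$, with outcomes drawn from $\xi$ alone. Let $\iota=\max_b\iota_b$.

**Definition 3 (Replay defect).** Let $\mathrm{BC}(p,q)=\sum_o\sqrt{p(o)q(o)}$. The replay defect from $b$ to $a$ is
$$\varepsilon_{b,a}=1-\max_T\min_\xi \mathrm{BC}\big(W_b(\cdot\mid\xi)T,\ W_a(\cdot\mid\xi)\big),$$
where $T$ ranges over Markov kernels on $\mathcal O$. Let $\varepsilon=\max_{a,b}\varepsilon_{b,a}$.

We use the standard inequalities $1-\mathrm{BC}\le D_{TV}\le\sqrt{1-\mathrm{BC}^2}$.

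Suppose the two conditions of Definition 1 hold up to total variation errors $\varepsilon_{air}$ and $\varepsilon_p$. Extracting $X$ and regenerating the outcome is then a kernel with total variation error at most $\varepsilon_{air}+\varepsilon_p$. Hence $\varepsilon\le\varepsilon_{air}+\varepsilon_p$ for every AIR representation.

### 4.2 When Are These Quantities Small?

Both quantities vanish under exact AIR, but the deficit can be much smaller than the defect.

Consider a market with a hidden direction $\xi\in\{-1,1\}$. Watching (action $b$) shows the direction, except with probability $e$, when it shows nothing. Trading (action $a$) yields a gain whose sign agrees with the direction with probability $3/4$. By a known comparison of erasure and symmetric channels (Nair, 2010), $\varepsilon_{b,a}=0$ exactly when $e\le1/2$, whereas $\iota_b=0$ exactly when $e\le3/4$.

The gap can also hold for all actions at once.

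**Proposition 1.** For every integer $w\ge2$, there is a response model with two actions, $200w$ inputs and at most $2^{10w+1}$ outcomes such that $\iota\le2^{-w}$ and $\varepsilon\ge1/128$. The two actions have disjoint sets of outcomes, and every AIR representation has $\varepsilon_{air}+\varepsilon_p\ge1/8$.

### 4.3 Connections to the Literature on Comparing Channels

The condition $\varepsilon_{b,a}=0$ is Blackwell's (1953) order, and the defect is a Hellinger form of Le Cam's (1964) deficiency. The condition $\iota_b=0$ says that $b$ is *less noisy* than every other action (Körner & Marton, 1977). This order is known to be preserved by independent products, and it can be described through the Hessian of the entropy (van Dijk, 1997; Makur & Polyanskiy, 2018). Csiszár and Körner (1978), extending Wyner (1975), showed that secret communication at a positive rate is possible exactly when the eavesdropper's channel is not less noisy than the receiver's.

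Our sample lower bound adapts the standard wiretap code to adaptive behavior policies. It uses soft covering (Han & Verdú, 1993) and XOR amplification (Sahai & Vadhan, 2003). Turning a comparison of distributions into an estimator by convex duality follows Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Here the duality is applied one step at a time, which yields a dynamic program.

Our query lower bound uses an idea of Ishai et al. (2022): hide a test that the intended receiver passes and the eavesdropper cannot. They used it to show that Blackwell's order is the threshold for wiretap coding under ideal obfuscation.

## 5. Policy Evaluation and Selection under a Small Deficit

In this section, we give an estimator that does not generate counterfactual trajectories, and then bound its error.

### 5.1 Algorithm

Think of a function $z:\mathcal O\to(-1,1)$ as a bet on a hidden sign, placed after seeing the outcome of action $a$. We transfer it to a bet $z'$ placed after seeing the outcome of $b$. Given a tolerance $\kappa\in(0,1]$, let $\Psi_{b,a}(z)$ be the output of a fixed solver, accurate to within $\kappa/2$, for
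$$\max_{\|z'\|_\infty\le1-\kappa/4}\ \min_{\xi\in\Xi,\ \sigma=\pm1}\ \sum_o\Big[W_b(o\mid\xi)\ln\big(1+\sigma z'(o)\big)-W_a(o\mid\xi)\ln\big(1+\sigma z(o)\big)\Big].\tag{1}$$
This is a concave program in $|\mathcal O|$ variables. It does not involve the unknown law $\mu$.

**Algorithm 1 (Backward Transfer).**

*Input:* the data, a task, a target $\pi$, a deficit bound $\iota_0$ and a confidence level $\zeta\in(0,1)$.

1. Set $\lambda=\sqrt{H\iota_0+\ln(2/\zeta)/N}$ and $\kappa=\lambda^2/H$. If $\lambda>1/2$, output $1/2$.
2. For each logged trajectory:
   - Set $Z_H(y)=\lambda(2r(y)-1)$ for all $y\in\mathcal Y$.
   - For $h=H-1,\dots,0$ and all $y\in\mathcal Y$, let $a=\pi_h(y)$ and set
   $$Z_h(y)=\Psi_{A_h,a}\Big(o\mapsto Z_{h+1}\big(F_h(y,a,o)\big)\Big)(O_h).$$
   - Record $Z=Z_0(y_0)$.
3. Output $\hat J(\pi)=\frac12+\frac{\bar Z}{2\lambda}$, where $\bar Z$ is the mean of the recorded values.

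Like FQI-AIR (Liu et al., 2023), the algorithm sweeps over endogenous states along the logged trajectories. The difference is the backup $\Psi$, which is nonlinear and need not correspond to any transition kernel.

For a reactive behavior policy, we add a forward pass. Fix any action $c$. Let $g_0(o_0,\dots,o_{H-1})$ be the value that step 2 would record on a trajectory with these outcomes and all actions equal to $c$. Along the real trajectory, compute
$$g_{h+1}(o_{h+1},\dots,o_{H-1})=\Psi_{A_h,c}\big(g_h(\,\cdot\,,o_{h+1},\dots,o_{H-1})\big)(O_h),\tag{2}$$
and record $Z=g_H$. This pass takes time exponential in $H$.

### 5.2 Theoretical Analysis of Backward Transfer

**Theorem 1.** Suppose that one of the following holds.

(a) The behavior policy is nonreactive and uses only actions $b$ with $\iota_b\le\iota_0$.

(b) The behavior policy is arbitrary, $\iota_0=\iota$, and the forward pass is used.

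Then for every input law, with probability at least $1-\zeta$,
$$|\hat J(\pi)-J(\pi)|\le6\sqrt{H\iota_0+\frac{\ln(2/\zeta)}{N}}.$$
In case (a), the running time is polynomial in $N$, $H$, $|\mathcal Y|$, $|\Xi|$ and $|\mathcal O|$.

All proofs are in the appendix. The key idea is that each backup loses at most $\iota_0+\kappa$ in expected log payoff, whichever sign wins. Controlling both signs controls both the bias and the variance.

By a union bound, maximizing $\hat J$ over a finite policy class $\Pi$ loses at most $12\sqrt{H\iota_0+\ln(2|\Pi|/\zeta)/N}$ against the best policy in $\Pi$.

In the market example with $e=0.7$, watching suffices to evaluate any trading policy at the on-policy rate, at every horizon. In Proposition 1 with $w=\lceil2\log_2H\rceil$, the error is $O(\sqrt{1/H+1/N})$ under every behavior policy.

## 6. Necessity of Action Impact Regularity

We now show that a positive deficit compounds over the horizon.

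**Theorem 2.** Let $\nu$ be a distribution on $\mathcal A$. Suppose that, at every history,
$$\sum_b\nu(b)\,\pi_{\log}(b\mid\text{history})\,\iota_b\ge\gamma>0,$$
and that $H\gamma^2\ge1700$. Then there are a task, an open-loop target policy and two input laws with the following property. Any algorithm that, with probability at least $2/3$ under each law, estimates the target's value within $1/6$ needs
$$N\ge\tfrac1{12}\exp\big(H\gamma^2/1280\big).$$
The same bound holds for finding a $1/6$-optimal policy. For a fixed response model and fixed $\gamma$, the task has $\mathrm{poly}(H)$ endogenous states, and both input laws are hidden Markov processes with $\mathrm{poly}(H)$ states.

Let $N_H(\pi_{\log})$ be the number of trajectories needed for evaluation within $1/6$ with probability $2/3$, in the worst case over tasks, targets and input laws. Call a behavior policy **exploratory** if it always gives every action probability at least some fixed $\beta>0$.

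**Theorem 3 (Classification).** A response model is exactly AIR if and only if $\iota=0$. Consequently, every response model falls in exactly one of three cases.

1. *It is exactly AIR.* Then $N_H=O(1)$ for every behavior policy.
2. *It is not exactly AIR, but some action $b$ has $\iota_b=0$.* Then $N_H=O(1)$ for the policy that always takes $b$, and $N_H\ge e^{\Omega(H)}$ for every exploratory policy.
3. *Every action has a positive deficit.* Then $N_H\ge e^{\Omega(H)}$ for every behavior policy.

Thus a subexponential guarantee under uniform logging forces an exogenous variable to exist, and the proof constructs it. This necessity statement also holds for infinite input sets. In case 2, exploration turns an easy problem into an exponentially hard one.

Quantitatively, evaluation to constant accuracy is easy under every behavior policy when $H\ll1/\iota$. It is hard under some constant policy when $H\gg1/\iota^2$.

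Neither exponent can be improved using $\iota$ alone. If one action reveals nothing and another reveals a binary input with probability $t$, then $\iota=t\ln2$, and logs of the first action are useless once $H\gg1/t$. If two actions report a binary input with error rates $1/4$ and $1/4+t$, then $\iota=\Theta(t)$ and $\varepsilon=O(t^2)$. Theorem 5(a) below then applies whenever $H\ll1/t^2$.

## 7. Necessity of Replay for Large Endogenous State Spaces

Replay has a cost independent of $|\mathcal Y|$. To ask whether other methods can share this property, let the endogenous state be the history, and count calls to the return function $R$. An algorithm may query $R$ adaptively at any trajectories, and its other computation is free.

The first result needs no response model. Let $\mathcal M$ be any finite class of environments with finite trajectory spaces. Let $\mathbb P_M^{\log}$ and $\mathbb P_M^\pi$ be the trajectory laws of the behavior and target policies in $M$. A mixture of $\mathcal M$ draws a hidden member at the start of each episode.

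**Theorem 4 (Coverage after replay).** Suppose an algorithm uses $N$ trajectories and at most $K\ge1$ queries. Suppose it estimates $J(\pi)$ within $\delta$ with probability at least $2/3$, for every mixture of $\mathcal M$ and every $\{0,1\}$-valued $R$. Then there is a single Markov kernel $T$ on trajectories such that, for every $M\in\mathcal M$ and every event $G$,
$$\mathbb P_M^\pi(G)\le C\,(\mathbb P_M^{\log}T)(G)+3\delta,\qquad C=50K\big(N^2+\lceil\delta^{-2}\rceil\big).$$

Taking $T$ to be the identity gives ordinary trajectory coverage, and taking $C=1$ gives replay. Every efficient algorithm in this model therefore relies on a combination of the two.

For response models, the best possible $C$ grows exponentially at a rate at least the one-step defect.

**Theorem 5.**

(a) Under any behavior policy, replay uses $N$ queries and has error at most $\sqrt{2H\varepsilon}+\sqrt{\ln(2/\zeta)/(2N)}$ with probability at least $1-\zeta$.

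(b) Let the behavior policy always take $b$ and the target always take $a$. Any algorithm with $N,K\ge1$ that has error at most $1/6$ with probability $2/3$, for all input laws and returns, satisfies $N^2K\ge e^{2H\varepsilon_{b,a}}/30000$.

Part (a) is the argument of Liu et al. (2023, Theorem 2) in Hellinger form. Part (b) is its converse. Replay works up to $H$ of order $1/\varepsilon$, and no method works under every behavior policy beyond order $\log(2NK)/\varepsilon$.

In the market example with $e=0.7$, and in Proposition 1, the dependence of Algorithm 1 on $|\mathcal Y|$ therefore cannot be removed.

## 8. Conclusion

We classified the response models for which offline RL is feasible. Exact AIR is the only one that avoids an exponential cost at long horizons under exploratory logging. For a particular logger or horizon, a small information deficit suffices even when replay is impossible, at the price of a sweep over the endogenous states.

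Three questions remain open. We have no polynomial-time version of Theorem 1 for reactive behavior policies. We locate the statistical critical horizon only between $1/\iota$ and $1/\iota^2$. Finally, responses that depend on the endogenous state are covered only when the system restarts periodically.

## Appendix A. Theoretical Analysis

We first prove three lemmas.

**Lemma 1 (Transfer).** Let $z'=\Psi_{b,a}(z)$. For all $\xi$ and $\sigma=\pm1$,
$$\mathbb E\big[\ln(1+\sigma z'(O_b))\mid\xi\big]\ge\mathbb E\big[\ln(1+\sigma z(O_a))\mid\xi\big]-\iota_b-\kappa.$$

*Proof.* By the minimax theorem, the value of (1) equals
$$\min_{(V,\xi)}\max_{z'}\ \mathbb E\ln(1+Vz'(O_b))-\mathbb E\ln(1+Vz(O_a)).$$
Fix a law of $(V,\xi)$. Since $v\mapsto(1+vz(o))/2$ is a probability distribution, Gibbs' inequality gives
$$\mathbb E\ln(1+Vz(O_a))\le\ln2-\mathrm{Ent}(V\mid O_a).$$
Choose $z'(o)=(1-\kappa/4)\,\mathbb E[V\mid O_b=o]$. The inequality $1+(1-t)x\ge(1-t)(1+x)$ gives
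$$\mathbb E\ln(1+Vz'(O_b))\ge\ln2-\mathrm{Ent}(V\mid O_b)+\ln(1-\kappa/4).$$
So the value of (1) is at least $-\iota_b-\kappa/2$. The solver loses at most another $\kappa/2$. ∎

For the next lemma, assume the hypothesis of Theorem 2. For each action $b$, choose a law $P_b$ of $(V,\xi)$ and an action $a_b$ attaining $\iota_b$. Write $I_b(c)$ for $I(V;O_c)$ under $P_b$, so that $a_b$ maximizes $I_b$. Put $\bar I=\sum_b\nu(b)I_b(a_b)$. For every action $c$,
$$\bar I-\sum_b\nu(b)I_b(c)\ge\nu(c)\iota_c,\tag{3}$$
because each term $I_b(a_b)-I_b(c)$ is nonnegative. In particular, $\gamma\le\bar I\le\ln2$.

A **random code** of length $\ell$ is drawn as follows. Draw labels $b_1,\dots,b_\ell$ independently from $\nu$. Then draw two lists, numbered 0 and 1, each of $L=\lceil e^{\ell(\bar I-\gamma/2)}\rceil$ words in $\{-1,1\}^\ell$. Given the labels, all letters are independent, and letter $j$ has the law of $V$ under $P_{b_j}$.

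To encode a bit $s$, choose a word $v$ uniformly from list $s$, and draw the inputs independently as $\xi_j\sim P_{b_j}(\cdot\mid V=v_j)$.

**Lemma 2 (One secret bit).** Let $\eta=e^{-\ell\gamma^2/320}$. In expectation over the code:

(i) an agent that plays $a_{b_1},\dots,a_{b_\ell}$ can decode either bit with error probability at most $5\eta$;

(ii) after any fixed history, the laws of the logged block for $s=0$ and $s=1$ are within total variation distance $3\eta$.

*Proof.* Define
$$i_b(v,c,o)=\ln\frac{P_b(v\mid O_c=o)}{P_b(v)}.$$
Under $P_b$ and action $c$, the variable $i=i_b(V,c,O_c)$ has mean $I_b(c)$. Since $V$ is binary,
$$\mathbb Ee^{|i|}\le\mathbb E\frac1{P_b(V)}+\mathbb E\frac1{P_b(V\mid O_c)}\le4.$$
We have $e^x\le1+x+x^2e^{|x|}/2$ and $x^2e^{-|x|/2}\le16/e^2$. Therefore, for $|t|\le1/2$,
$$\mathbb Ee^{ti}\le1+tI_b(c)+5t^2.\tag{4}$$

Averaged over the code, the pairs $(b_j,v_j)$ for the transmitted word are independent. The behavior policy chooses $A_j$ independently of $(b_j,v_j)$. Let $S=\sum_ji_{b_j}(v_j,A_j,O_j)$. Each summand has conditional mean $\bar I$ for the agent in (i). By (3), its conditional mean is at most $\bar I-\gamma$ for the behavior policy. Applying (4) conditionally with $t=\mp\gamma/40$, Markov's inequality gives
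$$\Pr_{\rm agent}\big[S<\ell(\bar I-\gamma/4)\big]\le\eta,\qquad\Pr_{\log}\big[S>\ell(\bar I-3\gamma/4)\big]\le\eta.\tag{5}$$

(i) The decoder computes the score $S$ of every word. It outputs the list containing the first word with score at least $\ell(\bar I-\gamma/4)$, or 0 if there is none. The transmitted word fails this test with probability at most $\eta$. Any other word has $\mathbb Ee^S=1$, so it passes with probability at most $e^{-\ell(\bar I-\gamma/4)}$. Since $2L\le4e^{\ell(\bar I-\gamma/2)}$, the total error is at most $\eta+4e^{-\ell\gamma/4}\le5\eta$.

(ii) Fix the labels. Let $\Lambda(\tau\mid v)$ be the probability of the logged block $\tau$ given the word $v$, and let $\bar\Lambda(\tau)$ be its mean over a random word. The action probabilities cancel in the ratio, so $\Lambda(\tau\mid v)=e^S\bar\Lambda(\tau)$.

Let $\Lambda_s$ be the average of $\Lambda(\cdot\mid v)$ over list $s$. Split each term according to whether $S>\theta:=\ell(\bar I-3\gamma/4)$. The part with $S>\theta$ contributes at most $2\Pr[S>\theta\mid\text{labels}]$ to $\mathbb E\|\Lambda_s-\bar\Lambda\|_1$. At each $\tau$, the other part is an average of $L$ independent variables with second moment at most $e^\theta\bar\Lambda(\tau)^2$. It therefore contributes at most $\sqrt{e^\theta/L}\le e^{-\ell\gamma/8}\le\eta$.

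Averaging over the labels and using (5) gives $\mathbb E\|\Lambda_s-\bar\Lambda\|_1\le3\eta$. The triangle inequality proves (ii). ∎

**Lemma 3 (Rigidity).** A response model is exactly AIR if and only if $\iota=0$.

*Proof.* Under exact AIR, $I(V;O_a)=I(V;X)$ for every $a$, so $\iota=0$.

Conversely, suppose $\iota=0$. Discard pairs $(a,o)$ that have probability zero under every input. For the others, define
$$c_{a,o}=\sum_\xi W_a(o\mid\xi),\qquad\chi(a,o)=\frac{W_a(o\mid\cdot)}{c_{a,o}}\in\Delta(\Xi),\qquad m_a(x)=\sum_{o:\chi(a,o)=x}c_{a,o}.$$
We claim that $m_a=m_b$ for all actions $a$ and $b$.

The identity $I(V;O_a)=I(V;O_b)$ holds for every binary $V$. This says that $p\mapsto\mathrm{Ent}(pW_a)-\mathrm{Ent}(pW_b)$ is affine on $\Delta(\Xi)$.

Let $u$ be the uniform distribution on $\Xi$. Choose $v$ with coordinate sum zero such that the numbers $\langle v,x\rangle$ are distinct as $x$ ranges over the finite set consisting of $u$ and the values of $\chi$. Differentiating twice along $p=u+tv$ gives, for all small $t$,
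$$\sum_x\big(m_a(x)-m_b(x)\big)\frac{\langle v,x\rangle^2}{1/|\Xi|+t\langle v,x\rangle}=0.$$
The terms with $x\ne u$ have distinct poles in $t$, so their coefficients vanish. Both $m_a$ and $m_b$ have total mass $|\Xi|$, so they also agree at $u$.

Write $m$ for the common function. Given $\xi$, the statistic $X=\chi(a,O_a)$ equals $x$ with probability $m(x)x(\xi)$, whatever the action. Given $X=x$, an outcome $o$ with $\chi(a,o)=x$ has probability $c_{a,o}/m(x)$, whatever the input. ∎

### Proof of Theorem 1

The bound is trivial if $\lambda>1/2$, so assume otherwise. We first show that, for both signs $\sigma$,
$$\mathbb E\ln(1+\sigma Z)\ge\mathbb E^\pi\ln\big(1+\sigma\lambda(2r(Y_H)-1)\big)-4\lambda^2.\tag{6}$$

In case (a), condition on the inputs, the seed and the logged actions. The outcomes are then independent. The function $Z_{h+1}$ depends only on outcomes after step $h$, so it is independent of $O_h$. Put $u_h(y)=\mathbb E\ln(1+\sigma Z_h(y))$. With $a=\pi_h(y)$, Lemma 1 gives
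$$u_h(y)\ge\sum_oW_a(o\mid\xi_h)\,u_{h+1}\big(F_h(y,a,o)\big)-\iota_0-\kappa.$$
This is the Bellman recursion of the target policy given the inputs, with a loss of $\iota_0+\kappa$ per step. Unrolling it and averaging gives (6), because $H(\iota_0+\kappa)\le2\lambda^2$.

In case (b), draw auxiliary outcomes $O'_h\sim W_c(\cdot\mid\xi_h)$, independently of each other and of the real trajectory given the inputs. The argument above applies to $g_0(O'_0,\dots,O'_{H-1})$, with a loss of at most $2\lambda^2$.

Now condition on the inputs, the seed, the real trajectory through $A_h$, and $O'_{>h}$. The function $g_h(\cdot,O'_{>h})$ is then fixed, while $O_h\sim W_{A_h}(\cdot\mid\xi_h)$ and $O'_h\sim W_c(\cdot\mid\xi_h)$. By (2) and Lemma 1,
$$\mathbb E\ln\big(1+\sigma g_{h+1}(O'_{>h})\big)\ge\mathbb E\ln\big(1+\sigma g_h(O'_{\ge h})\big)-\iota-\kappa.$$
The $H$ forward steps lose at most another $2\lambda^2$, which proves (6).

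Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, (6) implies
$$\mathbb E\ln(1+\sigma Z)\ge\sigma\lambda(2J(\pi)-1)-5\lambda^2.$$
Using $\ln(1+x)\le x$ for each sign gives $|\mathbb EZ-\lambda(2J(\pi)-1)|\le5\lambda^2$. Adding the inequalities for the two signs gives
$$\mathbb EZ^2\le-\mathbb E\ln(1-Z^2)\le10\lambda^2.$$
As $|Z|\le1$, Bernstein's inequality gives, with probability at least $1-\zeta$,
$$|\bar Z-\mathbb EZ|\le\sqrt{\frac{20\lambda^2\ln(2/\zeta)}N}+\frac{4\ln(2/\zeta)}{3N}\le6\lambda^2.$$
Hence $|\hat J(\pi)-J(\pi)|\le11\lambda/2$.

In case (a), the algorithm solves $NH|\mathcal Y|$ instances of (1). Each objective is concave and $(4/\kappa)$-Lipschitz on a cube, and $1/\kappa\le HN/\ln2$. The projected subgradient method therefore solves each in polynomial time. ∎

### Proof of Theorem 2

Set
$$\ell=\min\big\{H,\lceil320\gamma^{-2}\ln(200H)\rceil\big\},\qquad m=\lfloor H/\ell\rfloor.$$
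Then $\eta\le1/(200m)$ and $m\ell\ge H/2$. Draw an independent random code for each of $m$ consecutive blocks.

For $u\in\{0,1\}$, the law $\mu_u$ draws bits $s_1,\dots,s_m$ uniformly subject to having parity $u$, and encodes $s_j$ in block $j$. Any remaining steps have a fixed input. The target plays the actions of Lemma 2(i) in each block, and a fixed action afterwards.

The return is defined by three cases.

- If the first action differs from the target's, the return is $1/2$.
- If all actions agree with the target's, the return is the parity of the decoded bits.
- Otherwise, the return is 0.

Under either law, the target's expected probability of decoding the wrong parity is at most $5m\eta\le1/40$.

Let $\Lambda^j_s$ be the conditional law of logged block $j$, given the earlier blocks and $s_j=s$. Let $\mathbb P_u$ be the law of the first $m$ logged blocks under $\mu_u$. Expanding the product shows that
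$$\mathbb P_0(\tau)-\mathbb P_1(\tau)=2\prod_{j=1}^m\frac{\Lambda_0^j(\tau_j\mid\tau_{<j})-\Lambda_1^j(\tau_j\mid\tau_{<j})}2.$$
For fixed $\tau$, factor $j$ depends only on code $j$. Take absolute values and expectations over the codes, and then sum over $\tau_m,\dots,\tau_1$ in that order. Lemma 2(ii) gives
$$\mathbb ED_{TV}(\mathbb P_0,\mathbb P_1)\le(3\eta)^m\le\eta^{m/2}\le e^{-H\gamma^2/1280}.$$
The remaining steps do not increase this distance.

By Markov's inequality, there are codes for which both decoding errors and this distance are at most four times these bounds. Fix such codes. The target then has value at most $1/10$ under $\mu_0$ and at least $9/10$ under $\mu_1$. So an estimate within $1/6$ identifies $u$.

A policy that takes the target's first action with probability $x$ loses at least $2x/5$ under $\mu_0$ and at least $2(1-x)/5$ under $\mu_1$. So a $1/6$-optimal policy also identifies $u$.

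Identifying $u$ with probability $2/3$ requires $N\,D_{TV}(\mathbb P_0,\mathbb P_1)\ge1/3$, which gives the stated bound.

Finally, the input process need only remember a running parity and the current word, which takes $O(L)=O(2^\ell)$ states. The task need only remember two flags, a running parity and the outcomes of the current block. For fixed $\gamma$, we have $\ell=O(\log H)$. ∎

### Proof of Theorem 3

The equivalence is Lemma 3, and the upper bounds follow from Theorem 1 with $\iota_0=0$. In case 2, apply Theorem 2 with $\nu$ concentrated on an action of largest deficit and $\gamma=\beta\iota$. In case 3, take $\nu$ uniform and $\gamma=\min_b\iota_b/|\mathcal A|$.

For an infinite input set, choose finitely many inputs whose arrays $(W_a(o\mid\xi))_{a,o}$ span all the others. Once $\chi$ and the law of $O_a$ given $(a,X)$ are fixed, Definition 1 is a system of linear equations in this array. So if the full model is not exactly AIR, neither is the finite submodel, and the lower bound for exploratory policies applies. ∎

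### Proof of Theorem 4

Suppose no such kernel exists. By the minimax theorem, there is a random pair $(M,G)$ such that, for every kernel $T$,
$$\mathbb E\,\mathbb P_M^\pi(G)-C\,\mathbb E(\mathbb P_M^{\log}T)(G)>3\delta.$$
Thus $\mathbb E\,\mathbb P_M^\pi(G)>3\delta$. Moreover, any randomized guess made from one logged trajectory of $M$ lies in $G$ with probability at most $1/C$.

Let $n=5(N^2+\lceil\delta^{-2}\rceil)$, so that $C=10Kn$. Draw $n$ independent copies $(M_j,G_j)$, and let the environment be the uniform mixture of the $M_j$. Let $R_0=0$, and let $R_1$ be the indicator of $\bigcup_jG_j$. By Hoeffding's inequality, the target's value under $R_1$ exceeds $2\delta$ except with probability $e^{-2n\delta^2}\le e^{-10}$.

Run the algorithm with $R_0$. The $N$ episodes use distinct indices $j$ except with probability $N^2/(2n)\le1/10$. Condition on any sequence of distinct indices. For each $j$, each query is then a function of at most one trajectory of $M_j$ and of randomness independent of $(M_j,G_j)$. It therefore lies in $G_j$ with probability at most $1/C$. So some query lies in some $G_j$ with probability at most $Kn/C=1/10$.

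With the same data and coins, the runs with $R_0$ and $R_1$ thus differ with probability at most $1/5$. However, the first outputs at most $\delta$ with probability at least $2/3$. The second outputs more than $\delta$ with probability at least $2/3-e^{-10}$. They must differ with probability at least $1/3-e^{-10}>1/5$, a contradiction. ∎

### Proof of Theorem 5

(a) When the logged action is $b$ and the simulated target takes $a$, pass the logged outcome through the kernel attaining $\varepsilon_{b,a}$. Given the inputs and the simulated past, the next simulated outcome has a law that is a mixture over $b$. By concavity, its BC with the correct law is at least $1-\varepsilon$.

The simulated and true trajectory laws therefore have BC at least $(1-\varepsilon)^H$. Their total variation distance is at most $\sqrt{2H\varepsilon}$. Hoeffding's inequality finishes the proof.

(b) Fix $\rho>1-\varepsilon_{b,a}$. Substitute
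$$\mathrm{BC}(p,q)=\inf_{f>0}\tfrac12\sum_o\big[p(o)f(o)+q(o)/f(o)\big]$$
into Definition 3, and apply the minimax theorem. We obtain a finitely supported random pair $(\xi,f)$ such that
$$\alpha=\mathbb E\max_o\mathbb E[f(o)\mid O_b]\qquad\text{and}\qquad\alpha'=\mathbb E[1/f(O_a)]$$
satisfy $\alpha+\alpha'\le2\rho$. Hence $\alpha\alpha'\le\rho^2$.

Draw independent copies $(\xi_h,f_h)$ for $h<H$. Let $G$ be the set of trajectories whose outcomes satisfy
$$\prod_hf_h(o_h)\ge\tfrac14(\alpha')^{-H}.$$
By Markov's inequality applied to $\prod_h1/f_h(O_h)$, the target's trajectory lies in $G$ with probability at least $3/4$.

Given a logged trajectory, the pairs $(\xi_h,f_h)$ remain independent. So any outcome sequence $(\tilde O_h)$ generated from that trajectory has $\mathbb E\prod_hf_h(\tilde O_h)\le\alpha^H$. It lies in $G$ with probability at most $4\rho^{2H}$.

Apply Theorem 4 with $\mathcal M=\Xi^H$ and $\delta=1/6$, and average its conclusion over the pairs. This gives $3/4\le4C\rho^{2H}+1/2$, with $C\le1850KN^2$. Letting $\rho$ decrease to $1-\varepsilon_{b,a}\le e^{-\varepsilon_{b,a}}$ proves the claim. ∎

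### Proof of Proposition 1

Let $n=100w$. Choose $g_1,\dots,g_n\in\mathbb F_2^{10w}$ so that any $w$ of them are linearly independent. A random choice fails with probability at most $(en/w)^w2^{-10w}<1$. Let
$$\mathcal C_0=\big\{\big((-1)^{\langle g_j,u\rangle}\big)_{j\le n}:u\in\mathbb F_2^{10w}\big\}.$$
Choose $t\in\{-1,1\}^n$ with $\langle t,o\rangle\le n/2$ for all $o\in\mathcal C_0$. A random choice fails with probability at most $2^{10w}e^{-n/8}<1$. Let $\mathcal C_1$ consist of the coordinatewise products of $t$ with the members of $\mathcal C_0$.

A uniform member of either set has $w$-wise independent uniform coordinates. Also $\langle o,o'\rangle\le n/2$ whenever $o\in\mathcal C_0$ and $o'\in\mathcal C_1$, so the sets are disjoint.

The inputs are pairs $(j,s)\in\{1,\dots,n\}\times\{-1,1\}$. For $a\in\{0,1\}$, define
$$W_a(o\mid j,s)=\frac{1+so_j/2}{|\mathcal C_0|},\qquad o\in\mathcal C_a.$$

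*The deficit.* Any input law gives an outcome law $(1+\langle v,o\rangle/2)/|\mathcal C_0|$ on $\mathcal C_a$, where $\|v\|_1\le1$ and $v$ does not depend on $a$. Its entropy is $\ln|\mathcal C_0|-\mathbb E_{o\sim\mathcal C_a}\varphi(\langle v,o\rangle/2)$, where
$$\varphi(x)=(1+x)\ln(1+x)=x+\sum_{k\ge2}\frac{(-x)^k}{k(k-1)}.$$
Terms of degree at most $w$ have the same mean for both actions. So the two entropies differ by at most
$$2\sum_{k>w}\frac{2^{-k}}{k(k-1)}\le\frac{2^{-w}}3.$$
Mutual information is one such entropy minus an average of such entropies. Hence $\iota\le2^{-w}$.

*The defect.* Draw the input uniformly, and score an outcome $o'$ by $so'_j\,\mathbb I\{o'\in\mathcal C_1\}\in[-1,1]$. Under action 1, the mean score is $1/2$. Given the outcome $o$ of action 0, any guess $o'\in\mathcal C_1$ has conditional mean score $\langle o,o'\rangle/(2n)\le1/4$, and any other guess scores 0.

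So every kernel from action 0 to action 1 has total variation error at least $1/8$ at some input. This gives $\varepsilon\ge(1/8)^2/2=1/128$. By Section 4.1, it also gives $\varepsilon_{air}+\varepsilon_p\ge1/8$. ∎
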